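# Gaussian up to a Sparse Core: The Log-Determinant Relaxation Has Local Error Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The group graphical lasso fits a pairwise exponential Markov random field (PE-MRF) by treating its node potentials as Gaussian. We determine what this substitution loses, on arbitrary graphs. We assume node families of uniformly bounded variance, the spectral high-temperature condition, a well-conditioned covariance matrix, and mean local fields bounded on average. Up to an error $\varepsilon$ per node, the errors in both the entropy and the edge parameters equal those of a bounded-degree model, the *sparse core*, whose covariance is a thresholding of the true one. Both errors are therefore local functions of the means and the large covariances. For $p$ nodes, they can be estimated from $O_\varepsilon(\log p)$ samples. In mean square per node, estimating the edge parameters is thus equivalent to estimating an inverse covariance matrix, and a locally corrected group graphical lasso is consistent without separator or incoherence conditions. The statement about entropy fails immediately beyond the spectral threshold.

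## 1 Introduction

Park, Hallac, Boyd and Leskovec [16] learn a network of heterogeneous variables from the first two moments of its node potentials. Their method replaces the entropy of the model by a log-determinant. Their recovery theorem assumes incoherence and a graph with singleton separators, which excludes even a four-cycle. This leaves a basic question: how far is a general PE-MRF from its Gaussian surrogate, and can the difference be repaired at low cost?

Let $J$ be the interaction matrix, $K$ the covariance of the node potentials, and $H$ the entropy. The two errors of the surrogate are

$$M=K^{-1}+J,\qquad \Phi=H-\tfrac12\log\det K. \tag{1}$$

For a Gaussian model, $M$ is block diagonal and $\Phi$ is a sum of one-node terms. In general neither holds, even for disjoint pairs of Ising spins.

In a dense model, the tiny entries of $K$ can together change $\log\det K$ by order $p$ and carry a constant fraction of $\|J\|_F^2$. We prove that they have no leading-order effect on $M$ or $\Phi$. Weak correlations act as they would in a Gaussian model, even when strong correlations are present.

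**Summary of Contributions.** Under Assumptions 1–3 below:

- We show that every model has a bounded-degree core with the same two errors (Theorem 3.5).
- We compute $\Phi$ and the off-diagonal blocks of $M$ from bounded neighborhoods in the graph of large covariances (Theorem 4.1).
- We reduce parameter estimation to inverse covariance estimation, and correct the group graphical lasso on arbitrary graphs (Theorem 5.2).

We also show that the spectral threshold is sharp for the entropy statement (Theorem 6.1).

All guarantees are averages over nodes, so we do not claim exact recovery of every edge. The constants are independent of $p$ but grow very quickly with $1/\varepsilon$.

### 1.1 Related Work on Gaussian Surrogates

**Exact identities.** The log-determinant relaxation is due to Wainwright and Jordan [18]. Loh and Wainwright [11] obtain exact zeros in inverse covariance matrices of discrete models. On general graphs they must add higher-order statistics.

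**Dense models.** The adaptive TAP theory of Opper and Winther [15] predicts that one-node corrections suffice when all correlations are weak. Its free energy has been established for orthogonally invariant random couplings at high temperature [7, 8]. Related diagrammatic predictions have been proved for deterministic delocalized matrices [9]. Montanari and Ren [14] study the Ising free energy under the spectral condition. Our results concern the inverse problem and need neither randomness nor delocalization.

**Cluster corrections.** Sessak and Monasson [17] and Cocco and Monasson [3] proposed correcting the Gaussian inverse Ising formula by contributions from small clusters. In field theory, $M$ and $\Phi$ are the self-energy and the Luttinger–Ward functional [10]. We prove a nonperturbative form of this "Gaussian plus local" picture. We do not prove that those particular expansions converge.

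**Computation.** Inverting moments is hard in general [13]. Under the spectral condition, Ising models can be sampled efficiently [1, 6]. Our contribution is the form of the inverse map, rather than its polynomial-time computability.

## 2 Problem Setup

### 2.1 Pairwise Exponential Markov Random Fields

Node $r$ has a potential $b_r=B_r(X_r)\in\mathbf R^{m_r}$, where $m_r\le m$. Put $N=\sum_r m_r$. Let $\nu=\otimes_r\nu_r$ be a known product probability measure, and write

$$\psi_r(y_r)=\log\int e^{y_r^Tb_r}\,\nu_r(db_r),\qquad \psi(y)=\sum_r\psi_r(y_r).$$

A PE-MRF is a distribution

$$\mathsf P_{J,h}(db)\propto\exp\{h^Tb+\tfrac12b^TJb\}\,\nu(db),$$

with $J$ symmetric. Its edges are the pairs $r\ne s$ with $J_{rs}\neq0$. Its mean is $\mu$, its covariance is $K$, and its entropy is $H=-\mathrm{KL}(\mathsf P_{J,h}\|\nu)$.

**Assumptions.** Fix $\delta\in(0,1/4]$ and $\kappa\in(0,1]$. A model is *regular* if:

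1. Each $\psi_r$ is finite and $\nabla^2\psi_r\preceq I$ everywhere.
2. $J\in\mathcal J:=\{J:\delta I\preceq J\preceq(1-\delta)I\}$.
3. $K\succeq\kappa I$ and $|h+J\mu|^2\le p/\kappa$.

**Notation.** Constants $c,C>0$ depend only on $\delta,\kappa,m$. Every other constant may also depend on these three, but never on $p$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_q$ for the $\ell^q$ norm. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{S_q}$ and $\|\cdot\|_{q\to q}$ are the operator, Frobenius, Schatten and induced $\ell^q$ norms. The matrix $B_{\rm off}$ is $B$ with its diagonal blocks removed. *Clipping* a symmetric matrix to an interval means clipping its eigenvalues, which is a Frobenius projection onto a convex set.

### 2.2 Examples

Assumption 1 holds for any node whose potential has range of diameter at most 2. After scaling, this covers binary, categorical, truncated count and bounded continuous variables. It also holds for Gaussian and 1-strongly log-concave nodes, and types may be mixed freely. It excludes untruncated Poisson and gamma nodes.

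For Ising models, adding a multiple of $I$ to $J$ changes nothing. Assumption 2 is then the spectral condition $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ of [1, 6], with a fixed margin. It permits absolute row sums of order $\sqrt p$.

### 2.3 The Auxiliary Field

We use the Hubbard–Stratonovich field, as in [1]. Under Assumptions 1–2, put $y=h+Jb+J^{1/2}\xi$, with $\xi$ an independent standard Gaussian. The joint law is proportional to

$$\exp\{-\tfrac12(y-h)^TJ^{-1}(y-h)+y^Tb\}\,\nu(db)\,dy.$$

Given $y$, the nodes are independent, with means $\nabla\psi_r(y_r)$ and covariances $\nabla^2\psi_r(y_r)$. The law of $y$ has covariance $J+JKJ$. It belongs to the family

$$\pi_{A,v}(dy)\propto e^{-y^TAy/2+v^Ty-U(y)}dy,\qquad \tfrac\delta2I\preceq A\preceq\tfrac2\delta I, \tag{2}$$

where $U=\sum_rU_r(y_r)$ is any smooth function with $0\preceq\nabla^2U\preceq I$. Indeed, take $A=J^{-1}-I$ and $U=|y|^2/2-\psi$.

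The Cramér–Rao and Brascamp–Lieb [2] inequalities show that each measure (2), with covariance $\Sigma$, satisfies

$$(A+I)^{-1}\preceq\Sigma\preceq A^{-1},\qquad \operatorname{Var}f\le\tfrac2\delta\,\mathbf E|\nabla f|^2.$$

We may therefore index it by its mean $z\in\mathbf R^N$ instead of $v$, and the change of variables is bi-Lipschitz. Write $\Sigma(A,z)$ for the covariance and define

$$S(A,z)=\Sigma(A,z)^{-1}-A,\qquad 0\preceq S\preceq I.$$

The variance bound gives the first inequality below. The second follows by differentiating in $v$ and applying Cauchy–Schwarz:

$$\operatorname{Var}\big((y-z)^TB(y-z)\big)\le C\|B\|_F^2,\qquad \|\Sigma(A,z)-\Sigma(A,z')\|_F\le C|z-z'|. \tag{3}$$

Returning to $b$, we obtain for every $h$

$$K\preceq(I-J)^{-1},\qquad \operatorname{Var}\big((b-\mu)^TB(b-\mu)\big)\le C\|B\|_F^2. \tag{4}$$

For the second bound, apply (3) to $J^{-1}BJ^{-1}$ and condition on $b$. Integrating the first bound over linear tilts gives

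$$\log\mathbf E\,e^{u^T(b-\mu)}\le\tfrac12u^T(I-J)^{-1}u. \tag{5}$$

Finally, along any segment of parameters with $J\in\mathcal J$, (4) and Cauchy–Schwarz give

$$|\dot\mu|^2+\|\dot K\|_F^2\le C\operatorname{Var}\big(\dot h^Tb+\tfrac12b^T\dot Jb\big). \tag{6}$$

## 3 Learning the Structure: The Sparse Core

We first show that the bias $M$ is approximately sparse. This lets us remove weak correlations without changing either error. We then show that all weak correlations can be removed while staying in $\mathcal J$.

### 3.1 Sparsity of the Bias

**Lemma 3.1** *There is $q\in(2,4]$, depending only on $\delta$ and $m$, such that $\|S(A,z)\|_{q\to q}\le C$ throughout the family (2).*

The proof uses stochastic localization [5]. The idea of gaining an exponent slightly above 2 by interpolation goes back to Meyers [12].

*Proof.* Put $Q=(\frac2\delta I-A)^{1/2}$ and $A_t=A+tQ^2$ for $t\in[0,1]$. At $t=1$ the nodes are independent. Write $\Sigma_t(z)=\Sigma(A_t,z)$, and let $w_t(z)=\mathbf E\nabla U(y)$ under the same measure. Integration by parts gives $v=A_tz+w_t(z)$. Since $\partial v/\partial z=\Sigma_t^{-1}$, we have $\nabla w_t=S(A_t,\cdot)$.

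Draw $y$ from the measure indexed by $(A_t,z)$. For $s\ge t$, observe $(s-t)Qy$ plus a Brownian motion started at time $t$. The posterior is the measure indexed by $(A_s,z_s)$, where

$$dz_s=\Sigma_s(z_s)Q\,dW_s,\qquad z_t=z,$$

and $W$ is a Brownian motion. The laws of total expectation and total covariance give, for $t\le t'$,

$$w_t(z)=\mathbf E\,w_{t'}(z_{t'}),\qquad \Sigma_t(z)=\mathbf E\Big[\Sigma_{t'}(z_{t'})+\int_t^{t'}\Sigma_s(z_s)Q^2\Sigma_s(z_s)\,ds\Big]. \tag{7}$$

For $2\le q\le4$, let $a_q(t)$ be the Lipschitz constant of $\Sigma_t$ from $\ell^q$ to $S_q$. By (3), there is a constant $a\ge1$ with $a_2(t)\le a$ for all $t$ and $a_4(1)\le a$. The second bound holds because $\Sigma_1$ is block diagonal and its $r$th block depends only on $z_r$. Each $a_q$ is measurable and bounded, with a bound that may at first depend on $N$.

Drive two solutions $z_s,z'_s$ by the same $W$, and put $\Delta=z_s-z'_s$. Then $d\Delta=G\,dW$ with $\|G\|_{S_q}\le Ca_q(s)|\Delta|_q$. By Itô's formula, the drift of $|\Delta|_q^q$ is

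$$\tfrac{q(q-1)}2\sum_i|\Delta_i|^{q-2}(GG^T)_{ii}\le6|\Delta|_q^{q-2}\|G\|_{S_q}^2.$$

Here we used Hölder's inequality and the fact that the eigenvalues of $GG^T$ majorize its diagonal. Gronwall's inequality yields

$$\mathbf E|z_s-z'_s|_q\le|z-z'|_q\exp\Big(C\int_t^sa_q^2\Big). \tag{8}$$

Substituting in (7),

$$a_q(t)\le\Big(a_q(t')+C\int_t^{t'}a_q\Big)\exp\Big(C\int_t^{t'}a_q^2\Big). \tag{9}$$

Suppose $a_q\le8a$ on $[t',1]$. Choose a constant $\sigma>0$ with $(8a+16Ca\sigma)e^{256Ca^2\sigma}<16a$. The right side of (9) is continuous in $t$ and cannot reach $16a$ within time $\sigma$. Hence $a_q\le16a$ on $[\max(0,t'-\sigma),1]$.

Now put $1/q'=1/4+1/(2q)$. Apply Riesz–Thorin interpolation for Schatten classes to the derivative of $\Sigma_t$. Allowing a factor 2 for complexification,

$$a_{q'}\le2\sqrt{a_2a_q}\le8a$$

on this longer interval. Start from $q=4$ and $t'=1$. After $\lceil1/\sigma\rceil$ rounds, we have $a_q\le8a$ on $[0,1]$ for a constant $q>2$.

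The map $w_1$ acts blockwise and is 1-Lipschitz. By (7) and (8), $w_0$ is therefore $C$-Lipschitz on $\ell^q$. Its derivative is $S(A,z)$. ∎

Now fix a regular model. By (4), $I\preceq M\preceq(1+1/\kappa)I$. For any $J'\in\mathcal J$ and $K'=(M-J')^{-1}$, direct multiplication gives

$$(J'^{-1}-M^{-1})^{-1}=J'K'M=J'+J'K'J'=MK'M-M. \tag{10}$$

Taking $J'=J$ shows that the auxiliary field of the model has $S=I-M^{-1}$.

**Corollary 3.2** *After $q$ is decreased to another constant above 2, Lemma 3.1 still holds and every regular model has $\|M\|_{q\to q}\le C$.*

*Proof.* We have $\|S\|\le1/(1+\kappa)$. Interpolation gives $\|S\|_{q\to q}\le1-c$ for $q$ close enough to 2, and it preserves Lemma 3.1. Now use $M=\sum_{j\ge0}S^j$. ∎

We fix this $q$. The next lemma converts such bounds into bounded degree.

**Lemma 3.3** *Let $B$ be symmetric with spectrum in a nondegenerate compact interval $\mathcal I$. Suppose $\|B-\tilde B\|\le\zeta$ and $\|\tilde B\|_{q\to q}\le L$, where $\zeta>0$. Then some symmetric $B'$ with spectrum in $\mathcal I$ has at most $D(\zeta,L,\mathcal I)$ nonzero entries per row and satisfies $\|B-B'\|_F\le3\zeta\sqrt N$.*

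*Proof.* Let $q^*<2$ be the exponent conjugate to $q$. Each row of $\tilde B$ has $\ell^{q^*}$ norm at most $L$. For small $s$, therefore,

$$\sum_j\min(|B_{ij}|,s)^2\le2\zeta^2+2s^{2-q^*}L^{q^*}\le4\zeta^2.$$

Delete the entries of $B$ of size at most $s$. The result has bounded degree and bounded norm, and lies within $2\zeta\sqrt N$ of $B$. Clipping it to $\mathcal I$ does not increase this distance. Replace the clipping function by a polynomial that is within $\zeta$ of it and takes values in $\mathcal I$ on the relevant interval. The degree stays bounded. ∎

### 3.2 Weak Correlations Are Gaussian

Define $\omega(X)=(N^{-1}\sum_{ij}|X_{ij}|^q)^{1/q}$. Then

$$|\operatorname{tr}X|\le N\omega(X),\quad \omega(BX)\le\|B\|_{q\to q}\,\omega(X),\quad \omega(X)^q\le\max_{ij}|X_{ij}|^{q-2}\,\frac{\|X\|_F^2}N. \tag{11}$$

Also $\omega(X)=\omega(X^T)$. A matrix of tiny entries has small $\omega$, even if $\|X\|_F^2$ is of order $N$.

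**Theorem 3.4** *Let $\mathsf P_{J,h}$ be regular and let $J'\in\mathcal J$. Put $K'=(M-J')^{-1}$, $\mathsf P'=\mathsf P_{J',\,h+(J-J')\mu}$ and $\omega=\omega(K'-K)$. Then*

$$|\mu(\mathsf P')-\mu|^2+\|K(\mathsf P')-K'\|_F^2\le Cp\,\omega,$$

$$\big|H(\mathsf P')-\tfrac12\log\det K'-\Phi\big|\le Cp\sqrt\omega.$$

*Proof.* **Step 1: a path of auxiliary fields.** Put $g=h+J\mu$ and $\tilde b=b-\mu$. The two models have densities proportional to $\exp(g^T\tilde b+\frac12\tilde b^TJ\tilde b)$ and to the same expression with $J'$. Call their normalizing constants $Z$ and $Z'$.

Their auxiliary fields, shifted by $-g$, have laws $\pi_{A_0,0}$ and $\pi_{A_1,0}$. Here $A_0=J^{-1}-I$, $A_1=J'^{-1}-I$, and both use

$$U(y)=\tfrac12|y|^2-\psi(g+y)+(g+y)^T\mu.$$

The first law has mean zero. If $F(A,v)$ denotes the log-normalizer of (2), then $\log Z=F(A_0,0)-\frac12\log\det(2\pi J)$, and likewise for $Z'$.

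Let $S=I-M^{-1}=S(A_0,0)$ and $G_i=(A_i+S)^{-1}$. By (10), $X:=G_1-G_0=M(K'-K)M$. Lemma 3.1, Corollary 3.2 and (11) give

$$|\langle X,S(A,z)\rangle|\le\vartheta:=Cp\,\omega\qquad\text{for all }A,z. \tag{12}$$

Put $G_t=G_0+tX$ and $A_t=G_t^{-1}-S$. The inequalities $(S+I/\delta)^{-1}\preceq G_t\preceq(S+\delta I)^{-1}$ hold at both endpoints, hence throughout. Thus $\delta I\preceq A_t\preceq I/\delta$.

**Step 2: a differential inequality.** Define

$$f_z(A)=\min_v\{F(A,v)-v^Tz\}+\tfrac12z^TAz.$$

Its gradient in $A$ is $-\Sigma(A,z)/2$. Its second derivative in a direction $B$ lies between $0$ and $\frac14\operatorname{Var}((y-z)^TB(y-z))\le C\|B\|_F^2$. Its gradient in $z$ is $Az-v$, with $v$ the minimizer, and its Hessian in $z$ is $-S(A,z)$.

Fix $z$. For symmetric $B$ with $\|B\|\le\delta/2$, set

$$R_t(B)=f_z(A_t+B)-f_0(A_0)-\tfrac12\log\frac{\det G_t}{\det G_0}+\tfrac12\langle B,G_t\rangle.$$

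Write $\Sigma'=\Sigma(A_t+B,z)$, $S'=S(A_t+B,z)$ and $E=\Sigma'-G_t$. Then $\nabla R_t(B)=-E/2$. Using $\dot A_t=-G_t^{-1}XG_t^{-1}$ and $B=\Sigma'^{-1}-G_t^{-1}+S-S'$, we find

$$
\begin{aligned}
2\partial_tR_t(B)&=\langle X,\,G_t^{-1}\Sigma'G_t^{-1}-G_t^{-1}+B\rangle\\
&=\langle X,\,G_t^{-1}E\Sigma'^{-1}EG_t^{-1}\rangle+\langle X,S-S'\rangle.
\end{aligned}
$$

Since $\|X\|\le C$, (12) implies

$$|\partial_tR_t(B)|\le C_1\|\nabla R_t(B)\|_F^2+\vartheta. \tag{13}$$

**Step 3: propagation.** We use sup-convolutions, as in the theory of viscosity solutions. Choose a constant $L$ such that $\nabla R_t$ is $L/2$-Lipschitz in Frobenius norm and $\|\nabla R_t\|\le L\delta/2$. Define

$$e(t)=|R_t(0)|+\frac{\|\nabla R_t(0)\|_F^2}L,\qquad u^\pm(t)=\max_{\|B\|\le\delta/2}\Big\{\pm R_t(B)-\frac{\lambda_t}2\|B\|_F^2\Big\},$$

where $\lambda_t\in[L,2L]$. The first-order Taylor remainder of $R_t$ at zero is at most $L\|B\|_F^2/4$. Testing $B=\pm2\nabla R_t(0)/(5L)$ for the lower bound, we get

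$$e(t)/5\le\max(u^+(t),u^-(t))\le e(t).$$

Each maximization is strongly concave. Its maximizer $B$ is the projection of $\pm\nabla R_t(B)/\lambda_t$ onto the constraint set. That matrix already lies in the set, so $B=\pm\nabla R_t(B)/\lambda_t$.

Start $\lambda_t$ at $L$ and let $\dot\lambda_t=2C_1\lambda_t^2$. It stays in $[L,2L]$ for a time $1/(4C_1L)$. During this time, the envelope theorem and (13) give $\dot u^\pm\le\vartheta$. Restarting a bounded number of times yields $e(1)\le C(e(0)+\vartheta)$.

**Step 4: conclusion.** The gradient of $z\mapsto f_z(A_0)$ vanishes at zero. Together with (3), this gives $e(0)\le C|z|^2$. Thus, for every $z$,

$$\Big|f_z(A_1)-f_0(A_0)-\tfrac12\log\frac{\det G_1}{\det G_0}\Big|+\|\Sigma(A_1,z)-G_1\|_F^2\le C(|z|^2+\vartheta). \tag{14}$$

Let $v_1$ be the tilt for which $\pi_{A_1,v_1}$ has mean zero. Expanding $f_z(A_1)$ at zero gives $|v_1^Tz|\le C(|z|^2+\vartheta)$ for all $z$. Hence $|v_1|^2\le C\vartheta$, and the mean $z_1$ of $\pi_{A_1,0}$ satisfies $|z_1|^2\le C\vartheta$.

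Put $d=\mu(\mathsf P')-\mu$. Then $z_1=J'd$ and $\Sigma(A_1,z_1)-G_1=J'(K(\mathsf P')-K')J'$. So (14) proves the first claim.

Next, $F(A_1,0)=f_{z_1}(A_1)-\frac12z_1^TA_1z_1$. Taking determinants in (10), we deduce from (14) that

$$\log(Z'/Z)=\tfrac12\log(\det K'/\det K)+O(\vartheta).$$

The two entropies are

$$H=\log Z-\tfrac12\langle J,K\rangle,\qquad H(\mathsf P')=\log Z'-g^Td-\tfrac12\langle J',K(\mathsf P')+dd^T\rangle.$$

Moreover, $\langle J',K'\rangle-\langle J,K\rangle=\langle M,K'-K\rangle=O(p\omega)$. The second claim follows, because $|g|\le C\sqrt p$ and $\omega\le C$. ∎

### 3.3 Gaussianization up to a Sparse Core

Thresholding need not preserve positive definiteness. At a well-chosen level, however, it nearly preserves the matrix inequalities that we need.

**Theorem 3.5** *For every $\varepsilon>0$ there are $\tau>0$, $D<\infty$, and an $O(p^2)$-time rule for choosing a threshold, with the following property. Let $\mathsf P_{J,h}$ be regular, and let the symmetric matrix $\hat K$ be within $\tau$ of $K$ entrywise. Let $T$ be $\hat K$ hard-thresholded at the level that the rule chooses from $\hat K$.*

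*Then there is $J_0\in\mathcal J$ such that $T$ and $J_0$ have at most $D$ nonzero entries per row, and such that $K_0=(M-J_0)^{-1}$ and $\mathsf P_0=\mathsf P_{J_0,\,h+(J-J_0)\mu}$ satisfy*

$$|\mu(\mathsf P_0)-\mu|^2+\|K(\mathsf P_0)-T\|_F^2+\|K_0-T\|_F^2\le\varepsilon p,$$

$$\big|H(\mathsf P_0)-\tfrac12\log\det K_0-\Phi\big|\le\varepsilon p.$$

We call $\mathsf P_0$ the *sparse core*. By construction $J=J_0+K_0^{-1}-K^{-1}$. The original model is therefore its core reweighted by the density ratio $\mathcal N(\mu,K)/\mathcal N(\mu,K_0)$.

*Proof.* **Choosing the level.** We use the pigeonhole argument familiar from regularity lemmas. Fix a small $\gamma>0$ and put $k=\lceil4/(\gamma\delta^2)\rceil$. Choose $1=t_0>t_1>\dots>t_k$, with each $t_{j+1}$ sufficiently small in terms of $t_j$ and $\gamma$. Put $\tau=t_k/2$.

An entry of $\hat K$ larger than $t_k$ in modulus is at most twice the corresponding entry of $K$ in modulus. Each row of $K$ has norm at most $1/\delta$. Hence, for some $j<k$, the entries of $\hat K$ with modulus in $(t_{j+1},t_j]$ have sum of squares at most $\gamma N$. Take the first such $j$, and let $T$ retain the entries above $t_j$. It has at most $D_j=4/(\delta t_j)^2$ nonzero entries per row.

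Let $X$ be the restriction of $K$ to the positions where $|\hat K|\le t_{j+1}$. For small enough $t_{j+1}$,

$$K=T+X+E,\qquad \max_{il}|X_{il}|\le2t_{j+1},\qquad \|X\|_F^2\le CN,\qquad \|E\|_F^2\le4\gamma N.$$

**An orthogonality relation.** Let $B$ be obtained from $M$ and $T$ by a fixed sequence of sums, products and continuous functions of symmetric matrices. By the Weierstrass theorem, $B$ is within any $\zeta>0$, in operator norm, of a fixed noncommutative polynomial $\tilde B$ in $M$ and $T$. Both matrices have $\ell^q$ operator norm at most $CD_j$. Thus $\|\tilde B\|_{q\to q}\le L(\zeta,D_j)$, and (11) gives

$$|\langle B,X\rangle|\le C\zeta N+L(\zeta,D_j)\,N\omega(X).$$

Choosing first $\zeta$ and then $t_{j+1}$ small makes this at most $\gamma N$. We need this for just one expression $B$, defined next.

**Staying in $\mathcal J$.** Put $K_-=(M-\delta I)^{-1}$ and $K_+=(M-(1-\delta)I)^{-1}$. A positive definite $K'$ satisfies $M-K'^{-1}\in\mathcal J$ exactly when $K_-\preceq K'\preceq K_+$. The matrix $W=K_+-K_-$ satisfies $cI\preceq W\preceq CI$. Define

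$$Y=W^{-1/2}(K-K_-)W^{-1/2},\qquad Y_T=W^{-1/2}(T-K_-)W^{-1/2}.$$

Let $Y_*$ be $Y_T$ clipped to $[0,1]$. Put $V=Y_T-Y_*$ and $B=W^{-1/2}VW^{-1/2}$. Since $0\preceq Y\preceq I$, the projection inequality gives $\langle V,Y-Y_*\rangle\le0$. Therefore

$$\|V\|_F^2\le\langle V,Y_T-Y\rangle=-\langle B,X+E\rangle\le\gamma N+C\|V\|_F\sqrt{\gamma N}.$$

It follows that $K_*=K_-+W^{1/2}Y_*W^{1/2}$ satisfies $\|K_*-T\|_F^2\le C\gamma N$, and that $J_*=M-K_*^{-1}\in\mathcal J$.

The matrix $J_*$ is also approximable by polynomials in $M$ and $T$. Lemma 3.3 gives a bounded-degree $J_0\in\mathcal J$ with $\|J_0-J_*\|_F^2\le\gamma N$. Then $\|K_0-T\|_F^2\le C\gamma N$.

Finally, $K_0-K=(K_0-T-E)-X$. The first term has bounded entries and squared Frobenius norm at most $C\gamma N$. By (11), $\omega(K_0-K)\le C\gamma^{1/q}$ once $t_{j+1}$ is small. Apply Theorem 3.4 and choose $\gamma$ small in terms of $\varepsilon$. ∎

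## 4 Optimization Algorithm

The core was defined using the unknown matrix $M$. We now fit it from $T$ and the means alone.

The *threshold graph* joins $r\ne s$ when $T_{rs}\ne0$. A vector or matrix is *local* if its entries in the rows of node $r$ depend only on the data $(\nu_s,\hat\mu_s,T_{ss'})$ within a bounded distance of $r$. A local matrix must also vanish between nodes beyond a bounded distance. Sums and products of local objects are local. Arithmetic operations and one-node integrals are counted at unit cost.

**Theorem 4.1** *For every $\varepsilon>0$ there are $\tau>0$ and a deterministic algorithm with the following property. Its input is $\nu$ and a pair $(\hat\mu,\hat K)$, with $\hat K$ symmetric, within $\tau$ entrywise of the mean and covariance of a regular model. It chooses a threshold whose graph has bounded degree, and returns a local matrix $\hat M$ and local numbers $\phi_1,\dots,\phi_p$ such that*

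$$\big\|(J+K^{-1}-\hat M)_{\rm off}\big\|_F^2\le\varepsilon p,\qquad \Big|H-\tfrac12\log\det K-\sum_r\phi_r\Big|\le\varepsilon p.$$

*The degree and the locality radius are bounded in terms of $\varepsilon,\delta,\kappa,m$. The running time is $O_\varepsilon(p^2)$.*

We need two lemmas. The first converts accuracy in likelihood into accuracy of the edge parameters.

**Lemma 4.2** *Let $\mathsf P_0,\mathsf P_1$ satisfy Assumptions 1–2 with the same $\nu$. Suppose that $\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le\gamma p$, and that $K(\mathsf P_0)$ is within Frobenius distance $\sqrt{\gamma p}$ of a matrix $\succeq\kappa I/2$. Then $\|(J_1-J_0)_{\rm off}\|_F^2\le C\gamma p$.*

*Proof.* Interpolate the natural parameters linearly, and put $Q=\log(d\mathsf P_1/d\mathsf P_0)$. Then

$$\int_0^1(1-t)\operatorname{Var}_tQ\,dt=\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le\gamma p.$$

By (6), $\|K(\mathsf P_t)-K(\mathsf P_0)\|_F^2\le C\gamma p$ for $t\le1/2$. Fix such a $t$. All but $C\gamma p$ nodes are *good*, meaning that $K(\mathsf P_t)_{rr}\succeq\kappa I/4$.

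We claim that a good node has $\nabla^2\psi_r(y_r)\succeq cI$ with probability at least $3/4$. Let $\mathcal B$ be the ball of radius $\rho\ge1$ about $\mathbf Ey_r$. Fix $x\in\mathcal B$ and a unit vector $u$. Let $a$ and $\sigma^2$ be the mean and variance of $u^Tb_r$ given $y_r=x$.

By Assumption 1, this conditional law is 1-sub-Gaussian. For $x'\in\mathcal B$, the likelihood ratio of the law given $x'$ to the law given $x$ has $L^4$ norm at most $e^{8\rho^2}$. Hölder's inequality gives

$$\mathbf E[(u^Tb_r-a)^2\mid y_r=x']\le C\sigma e^{8\rho^2}.$$

For $x'\notin\mathcal B$, the same expectation is at most $1+|x'-x|^2\le1+4|x'-\mathbf Ey_r|^2$. The fourth central moment of $y_r$ is bounded, so

$$\kappa/4\le C\sigma e^{8\rho^2}+C/\rho^2.$$

A large constant $\rho$ gives both $\sigma\ge c$ and $\Pr(y_r\in\mathcal B)\ge3/4$. This proves the claim.

Given $y$, the centered pair terms of $Q$ are orthogonal to each other and to all one-node terms. Two good nodes satisfy the claim simultaneously with probability at least $1/2$. Hence

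$$\operatorname{Var}_tQ\ge\mathbf E\operatorname{Var}(Q\mid y)\ge c\sum_{r<s\text{ good}}\|(J_1-J_0)_{rs}\|_F^2.$$

Since $\|J_1-J_0\|\le1$, blocks touching the other nodes contribute at most $C\gamma p$. Integrate over $t\le1/2$. ∎

For $\theta=(g,J')$ with $J'\in\mathcal J$, define

$$\mathsf P_\theta(db)=Z(\theta)^{-1}\exp\{g^T(b-\hat\mu)+\tfrac12(b-\hat\mu)^TJ'(b-\hat\mu)\}\,\nu(db).$$

Let $\hat\mu+d(\theta)$ be its mean and $K(\theta)$ its covariance.

The mean of any model is $\mathbf E\nabla\psi(y)$, which is within $C\sqrt p$ of $\nabla\psi(\mathbf Ey)$. For the true model, Assumption 3 then gives $|\hat\mu-\nabla\psi(0)|\le C\sqrt p$. For $\mathsf P_\theta$ we have $\mathbf Ey=g+J'd$, so $|d|\le C\sqrt p+|g|+(1-\delta)|d|$. Thus

$$|d(\theta)|\le C(\sqrt p+|g|). \tag{15}$$

**Lemma 4.3** *Fix $\zeta>0$. If $\theta$ is local and $|g|\le C\sqrt p$, then $d(\theta)$ and $K(\theta)$ have local approximations with Euclidean and Frobenius errors at most $\zeta\sqrt p$, computable in $O(p)$ time.*

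*Proof.* Let $Q$ be a polynomial in $J'$ that approximates $J'^{1/2}$ and satisfies $Q^2\in\mathcal J$. By (4), (6) and (15), replacing $J'$ by $Q^2$ changes the moments by at most $C\|Q^2-J'\|\sqrt p$.

After this replacement, $x=Q(b-\hat\mu)+\xi$ has mean $Qd$ and covariance $I+QK(\theta)Q$. Its density is proportional to $e^{-\Psi}$, where

$$\Psi(x)=\tfrac12|x|^2+\hat\mu^TQx-\psi(g+Qx),\qquad\delta I\preceq\nabla^2\Psi\preceq I.$$

Consider $x_0=0$ and $x_{j+1}=x_j-s\nabla\Psi(x_j)+\sqrt{2s}\,\xi_j$, with independent standard Gaussians $\xi_j$ and $s\le1$. By [4, Theorem 1], for such a potential the 2-Wasserstein distance between $x_j$ and $x$ is at most

$$(1-\delta s)^j(\mathbf E|x|^2)^{1/2}+2\sqrt{sN}/\delta.$$

Since $\mathbf E|x|^2\le Cp$, constant choices of $s$ and $j$ make this an arbitrarily small multiple of $\sqrt p$.

The vector $x_j$ is a $\sqrt{2/\delta}$-Lipschitz function of the noise, so its covariance has bounded operator norm. The inequality $\|\operatorname{Cov}(u,x)\|_F^2\le\|\operatorname{Cov}x\|\,\mathbf E|u|^2$ then bounds the covariance error by $C$ times the Wasserstein distance. The same distance bounds the mean error.

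Each coordinate of $x_j$ depends only on data and noise in a bounded neighborhood. Its moments are therefore local. They are Gaussian integrals of bounded dimension, which a fixed quadrature evaluates to the required accuracy. Finally, recover $d$ and $K(\theta)$ using a polynomial approximation to $Q^{-1}$. ∎

*Proof of Theorem 4.1.* Fix a small $\eta>0$. Apply Theorem 3.5 with accuracy $\eta^2$, and take $\tau\le\eta$. The core is $\mathsf P_{\theta^*}$, where

$$\theta^*=\big(h+J\mu+J_0(\hat\mu-\mu),\,J_0\big).$$

In the norm $|\theta|^2=|g|^2+\|J'\|_F^2$ we have $|\theta^*|\le C\sqrt p$. Define

$$V(\theta)=\big(d(\theta),\ \tfrac12(K(\theta)-T)\big).$$

Then $|V(\theta^*)|\le C\eta\sqrt p$. By (15), $|V(\theta)|\le C(\sqrt p+|\theta-\theta^*|)$.

**Descent Inequality.** Put $d^*=d(\theta^*)$ and $e=d(\theta)-d^*$. The formula for the symmetrized divergence in an exponential family gives

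$$
\begin{aligned}
\langle V(\theta)-V(\theta^*),\theta-\theta^*\rangle
={}&\mathrm{KL}(\mathsf P_0\|\mathsf P_\theta)+\mathrm{KL}(\mathsf P_\theta\|\mathsf P_0)\\
&-\tfrac12e^T(J'-J_0)e-e^T(J'-J_0)d^*.
\end{aligned}
$$

By (5) and the variational formula for relative entropy,

$$\mathrm{KL}(\mathsf P_\theta\|\mathsf P_0)\ge\tfrac12e^T(I-J_0)e\ge\tfrac12e^T(J'-J_0)e.$$

Consequently,

$$\langle V(\theta),\theta-\theta^*\rangle\ge\mathrm{KL}(\mathsf P_0\|\mathsf P_\theta)-C\eta\,(p+|\theta-\theta^*|^2). \tag{16}$$

**Parameter Update.** Start from $\theta_0=(0,I/2)$. Form $\theta_j-\eta V(\theta_j)$ and clip its matrix part to $[\delta,1-\delta]$. Use Lemma 4.3 for $V$, and a polynomial with values in $[\delta,1-\delta]$ for the clipping. Make the total error at most $\eta^2\sqrt p$, and call the result $\theta_{j+1}$. By (16),

$$|\theta_{j+1}-\theta^*|^2\le(1+C\eta^2)|\theta_j-\theta^*|^2-2\eta\,\mathrm{KL}(\mathsf P_0\|\mathsf P_{\theta_j})+C\eta^2p.$$

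For $j\le k=\lceil\eta^{-2}\rceil$, induction gives $|\theta_j|\le C\sqrt p$, with $C$ independent of $\eta$. This justifies each use of Lemma 4.3. Sum over $j<k$ and use convexity of the divergence in $\theta$. The average $\bar\theta=(\bar g,\bar J)$ is local and satisfies

$$\mathrm{KL}(\mathsf P_0\|\mathsf P_{\bar\theta})\le C\eta p. \tag{17}$$

**Bias Estimate.** Let $T_+$ be $T$ clipped to $[\kappa/2,1/\delta]$. This interval contains the spectrum of $K_0$, so $\|T_+-K_0\|_F\le\eta\sqrt p$. Let $\hat M$ be $\bar J$ plus a polynomial in $T$ that is within $\eta$ of $T_+^{-1}$ in operator norm. Since $M=J_0+K_0^{-1}$, Lemma 4.2 and (17) give $\|(\hat M-M)_{\rm off}\|_F^2\le C\eta p$.

**Entropy Estimate.** Expanding the divergence in (17) gives

$$\log Z(\bar\theta)-\tfrac12\langle\bar J,T\rangle=H(\mathsf P_0)+O(\eta p).$$

By Theorem 3.5,

$$\Phi=\log Z(\bar\theta)-\tfrac12\langle\bar J,T\rangle-\tfrac12\log\det T_++O(\eta p).$$

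The second term is a sum of local terms. So is the third, up to $\eta p$, by polynomial approximation. For the first, let $d_t,K_t$ be the moments along the segment from $(\bar g,\delta I)$ to $\bar\theta$. Then

$$\log Z(\bar\theta)=\log Z(\bar g,\delta I)+\tfrac12\int_0^1\langle\bar J-\delta I,\ K_t+d_td_t^T\rangle\,dt.$$

The initial value is a sum of one-node terms. The integrand is $O(p)$, and it is nondecreasing by convexity of $\log Z$. A Riemann sum with $O(1/\eta)$ terms, evaluated by Lemma 4.3, therefore has error $O(\eta p)$. Collecting the terms of each node defines $\phi_r$. Choose $\eta$ small in terms of $\varepsilon$.

**Algorithmic Complexity.** Choosing the threshold takes $O_\varepsilon(p^2)$ time. Everything else is a bounded number of local operations on a bounded-degree graph, and takes $O_\varepsilon(p)$ time. ∎

If the threshold graph has no edges, then $\hat M$ is block diagonal and each $\phi_r$ depends on one node, as adaptive TAP theory predicts. If it has small components, the correction splits over those clusters. The theorem also covers threshold graphs that are connected or expanding.

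## 5 Consistency

**Corollary 5.1** *Let $\tau$ be as in Theorem 4.1. If two regular models with the same $\nu$ have means and covariances within $\tau$ entrywise, then*

$$\|(M-M')_{\rm off}\|_F^2\le4\varepsilon p,\qquad|\Phi-\Phi'|\le2\varepsilon p.$$

*Proof.* The moments of either model are a valid input to Theorem 4.1 for both. ∎

Now let $\hat\mu,\hat K$ be the empirical mean and covariance of $n$ independent samples. We use the group graphical lasso of [16] in centered form, with unit weights, no diagonal offset, and an eigenvalue bound:

$$\hat\Omega_\lambda=\underset{0\prec\Omega\preceq(1+1/\kappa)I}{\arg\min}\ \langle\Omega,\hat K\rangle-\log\det\Omega+\lambda\sum_{r\ne s}\|\Omega_{rs}\|_F. \tag{18}$$

**Theorem 5.2** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every regular model, the following hold with probability at least $1-1/p$. The algorithm of Theorem 4.1 is run with accuracy $\varepsilon/4$.*

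1. *If $n\ge C_\varepsilon\log(2p)$, then $|\Phi-\sum_r\phi_r|\le\varepsilon p$, and simultaneously for every matrix $\Omega$,*

$$\Big|\ \|(\hat M-\Omega-J)_{\rm off}\|_F-\|(\Omega-K^{-1})_{\rm off}\|_F\ \Big|\le\tfrac12\sqrt{\varepsilon p}.$$

2. *Suppose the graph has average degree $\Delta$ and $n\ge C_\varepsilon(1+\Delta)\log(2p)$. Take $\lambda=C\sqrt{\log(2p)/n}$ with a suitable constant $C$. Then $\hat J=\hat M-\hat\Omega_\lambda$ satisfies $\|(\hat J-J)_{\rm off}\|_F^2\le\varepsilon p$.*

*Proof.* By (5), Bernstein's inequality and a union bound, all entries of $\hat\mu-\mu$ and $\hat K-K$ are at most $C\sqrt{\log(2p)/n}$ in modulus, with the stated probability. Part 1 follows from Theorem 4.1 and the identity

$$\hat M-\Omega-J=(\hat M-M)+(K^{-1}-\Omega).$$

For part 2, choose the constant in $\lambda$ so that every block of $\hat K-K$ has Frobenius norm at most $\lambda$. Fix $\zeta>0$. Corollary 3.2 and Lemma 3.3 give a bounded-degree $M^\circ$ with spectrum in $[1,1+1/\kappa]$ and $\|M^\circ-M\|_F^2\le\zeta p$.

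The matrix $\Omega^\circ=M^\circ-J$ is feasible and satisfies $\Omega^\circ\succeq\delta I$. By Cauchy–Schwarz, $\sum_{r\ne s}\|\Omega^\circ_{rs}\|_F\le C_\zeta\,p\sqrt{1+\Delta}$.

Let $\mathcal L(\Omega)=\langle\Omega,K\rangle-\log\det\Omega$. Comparing $\hat\Omega_\lambda$ with $\Omega^\circ$ in (18) gives

$$\mathcal L(\hat\Omega_\lambda)\le\mathcal L(\Omega^\circ)+2\lambda\sum_{r\ne s}\|\Omega^\circ_{rs}\|_F+C\lambda p.$$

The function $\mathcal L$ is minimized at $K^{-1}$. It is $c$-strongly convex on the feasible set and has bounded Hessian on $\{\Omega\succeq\delta I\}$. Hence

$$\|\hat\Omega_\lambda-K^{-1}\|_F^2\le C\zeta p+C_\zeta\,\lambda p\sqrt{1+\Delta}.$$

Choose $\zeta$, and then $C_\varepsilon$, so that this is at most $\varepsilon p/4$. Apply part 1. ∎

Suppose every edge has $\|J_{rs}\|_F\ge\alpha$. Thresholding the blocks of $\hat J$ at $\alpha/2$ then misclassifies at most $2\varepsilon p/\alpha^2$ pairs. When $\alpha^2\ge c/\Delta$, this is an $O(\varepsilon)$ fraction of the number of edges.

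## 6 Sharpness of the Spectral Condition

Independent uniform spins have $\mu=0$, $K=I$ and $\Phi=0$. The next result shows that the entropy statements of Theorem 4.1 and Corollary 5.1 fail at every spectral width above 1.

**Theorem 6.1** *For every $\beta>1$ there is a sequence of zero-field Ising models, with $\nu$ uniform and $\lambda_{\max}(J)-\lambda_{\min}(J)=\beta$, such that*

$$\liminf\lambda_{\min}(K)>0,\qquad \max_{ij}|(K-I)_{ij}|\to0,\qquad \lim\Phi/p>0.$$

*Proof.* We use a Hopfield model with algebraic patterns. Constants in this proof depend on $\beta$.

Index the nodes by the field with $p=2^{3k}$ elements. Let $\Gamma$ be its multiplicative subgroup of order $\ell=2^{2k}+2^k+1$. Put $\chi_a(x)=(-1)^{\operatorname{Tr}(ax)}$, let $\Pi$ project onto the span of $\{\chi_a:a\in\Gamma\}$, and set $J=\beta\Pi$. The Gauss sum bound $|\sum_{a\in\Gamma}\chi_a(x)|\le\sqrt p$, for $x\ne0$, shows that the off-diagonal entries of $\Pi$ are at most $p^{-1/2}$ in modulus.

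The field $y=\beta\Pi b+\sqrt\beta\,\Pi\xi$ has density proportional to $e^{-\mathcal E(y)}$ on the range of $\Pi$, where

$$\mathcal E(y)=\sum_x\big(\varphi(y_x)-\min\varphi\big),\qquad\varphi(s)=\frac{s^2}{2\beta}-\log\cosh s.$$

Let $\rho>0$ solve $\rho=\tanh(\beta\rho)$. Then $\varphi(s)-\min\varphi\ge c(|s|-\beta\rho)^2$ and $\varphi''\le1$.

Since $\mathcal E(\beta\rho\chi_1)=0$, we have $\int e^{-\mathcal E}\ge1$. Since $\mathcal E(y)\ge c(|y|-\beta\rho\sqrt p)^2$, we have $\int e^{-\mathcal E/2}\le(Cp)^{\ell/2}$. Jensen's inequality gives $\mathbf E\,\mathcal E\le\ell\log(Cp)=o(p)$.

The model is invariant under translations and under multiplication by $\Gamma$. Therefore $\mathbf E(|y_x|-\beta\rho)^2\to0$ uniformly in $x$. For $u=\tanh y$, this gives $\mathbf E(u_x-y_x/\beta)^2\to0$ uniformly. The same symmetries give $\mathbf E\,yy^T=c_p\Pi$ with $c_p=O(p/\ell)$. The off-diagonal entries of this matrix are $O(p^{-1/6})$.

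Conditioning on $y$,

$$K=(1-\rho^2+o(1))I+\mathbf E\,uu^T,$$

where the $o(1)$ is a scalar. This proves the first two claims.

Also $\mathbf E|(I-\Pi)u|^2=o(p)$ and $\operatorname{tr}K=p$. Apply Fischer's inequality to the range and kernel of $\Pi$, followed by the arithmetic–geometric mean inequality:

$$\log\det K\le\ell\log(p/\ell)+(p-\ell)\log(1-\rho^2+o(1)).$$

The formula for $K$ gives a matching lower bound. Thus $p^{-1}\log\det K\to\log(1-\rho^2)$.

The Gaussian channel bound gives $I(b;y)\le\frac\ell2\log(1+\beta p/\ell)=o(p)$. So, to leading order, $H$ is the entropy of independent spins with means $\pm\rho$:

$$\frac Hp\to-\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}.$$

It follows that

$$\frac\Phi p\to\sum_{j\ge2}\frac{\rho^{2j}}{2j}\Big(1-\frac1{2j-1}\Big)>0.\qquad∎$$

## 7 Conclusion

For regular PE-MRFs, the log-determinant accounts for all weak correlations to leading order, however numerous they are. What it misses is the non-Gaussian part of a bounded-degree model, and this part can be computed locally from logarithmically many samples. Three questions remain open: whether the constants can be made polynomial in $1/\varepsilon$, when the correction is accurate at every node, and whether a sparse core exists for Poisson and gamma nodes.

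## References

[1] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[2] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[3] S. Cocco and R. Monasson. Adaptive cluster expansion for the inverse Ising problem: convergence, algorithm and tests. *J. Stat. Phys.*, 2012.

[4] A. Dalalyan. Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. *COLT*, 2017.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[6] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 2022.

[7] Z. Fan, T. Misiakiewicz, L. Wang, and G. G. Wen. Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102, 2026.

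[8] Z. Fan and Y. Wu. The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings. arXiv:2105.02797, 2021.

[9] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

[10] L. Lin and M. Lindsey. Variational structure of Luttinger–Ward formalism and bold diagrammatic expansion for Euclidean lattice field theory. *PNAS*, 2018.

[11] P.-L. Loh and M. Wainwright. Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Ann. Statist.*, 2013.

[12] N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 1963.

[13] A. Montanari. Computational implications of reducing data to sufficient statistics. arXiv:1409.3821, 2014.

[14] A. Montanari and M. Ren. Free energy of Ising models under a spectral condition. arXiv:2608.06500, 2026.

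[15] M. Opper and O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E*, 2001.

[16] Y. Park, D. Hallac, S. Boyd, and J. Leskovec. Learning the network structure of heterogeneous data via pairwise exponential Markov random fields. *AISTATS*, 2017.

[17] V. Sessak and R. Monasson. Small-correlation expansions for the inverse Ising problem. *J. Phys. A*, 2009.

[18] M. Wainwright and M. Jordan. Log-determinant relaxation for approximate inference in discrete Markov random fields. *IEEE Trans. Signal Process.*, 2006.
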